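# The maximum likelihood empirical Bayes test is exactly asymptotically minimax in the gamma family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Bayes two-action problem with linear loss for the gamma family with known shape $p\ge1$, which includes the scale exponential family. The rule considered is the Bayes test against the nonparametric maximum likelihood estimate of the prior. At every prior with a finite $p$th moment, the error in the estimated derivative of the marginal density at a point $x$ equals a centered sinc kernel estimate, up to a remainder of smaller order than the minimax error. The kernel's cutoff frequency is nonrandom, depends on the prior, and is at most $(1+o(1))\log n/(\pi x)$. Consequently the regret is at most $(1+o(1))(\log n)^3/(6\pi^4c^3vn)$, where $c$ is the Bayes critical point and $v$ is the posterior variance there. This holds uniformly under a moment bound and nondegeneracy bounds, with no smoothness or support condition on the prior. No rule improves the constant in the local minimax sense.

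*Key words and phrases.* Empirical Bayes, monotone tests, nonparametric maximum likelihood, completely monotone density, exact minimax constant.

## 1. Introduction

Let $\theta$ have an unknown prior $G$ on $(0,\infty)$. Given $\theta$, let $X$ have density

$$f(x|\theta)=\theta^pm(x)e^{-\theta x},\qquad m(x)=x^{p-1}/\Gamma(p),\quad x>0,\tag{1.1}$$

where $p\ge1$ is known. The component problem is to decide between $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$, and a wrong decision costs $|\theta-\theta_0|$. An empirical Bayes (EB) rule may use independent past observations $X_1,\dots,X_n$ from the marginal density $f_G$. Its conditional regret $\widehat\Delta_n$ is its Bayes risk given the past, minus the minimum Bayes risk. Its regret is $\Delta_n=E\widehat\Delta_n$.

Johns and Van Ryzin (1972) and van Houwelingen (1976) built EB tests from kernel estimates of $f_G$ and $f_G'$. Karunamuni (1996) asked which rules are best, what the optimal rate is, and why kernel estimates should be used. For the normal and scale exponential families he asserted the rate $n^{-2(r-1)/(2r+1)}$, with $r$ a smoothness index. Liang (2000) showed that this is too pessimistic in the normal case by attaining $n^{-1}(\log n)^{3/2}$. For other nearly parametric rates, see Pensky (2003), Gupta and Li (2005) and Chen et al. (2025).

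There is a natural competitor with no bandwidth: the Bayes test against the maximum likelihood estimate $\widehat G$ of Kiefer and Wolfowitz (1956). It is automatically monotone. Its regret depends on the derivative of $f_{\widehat G}$ at a single point, and little is known about such quantities. For $p=1$, $f_{\widehat G}$ is the estimator of a completely monotone density studied by Jewell (1982), whose local behavior Balabdaoui and Wellner (2007) recorded as an open problem.

Known results for mixture likelihoods include global bounds up to powers of $\log n$ [Jiang and Zhang (2009), Ignatiadis and Sen (2025), Zhang (2026)]. They also include parametric rates at finitely supported priors in Gaussian and Poisson models [Zhang and Volgushev (2026)], and the local bounds of the preprint arXiv:2612.29396. These do not give an exact minimax constant for the test.

We show that in the family (1.1) maximum likelihood behaves like a kernel method that selects its own bandwidth, and that the resulting test attains the exact minimax constant. The main point is uniformity over priors with finite $p$th moment. The prior may be discrete or singular, may have gaps, and may change with $n$. Positivity then constrains the estimator in an irregular way, and one must show that the resulting bias is negligible.

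Section 2 gives the lower bound, and Section 3 states the main results. Section 4 derives local estimates from the likelihood equations. Section 5 constructs the equivalent kernel.

## 2. Minimax lower bounds on the regret

For a finite signed measure $\nu$, put $f_\nu=\int f(\cdot|\theta)\,d\nu(\theta)$ and $y_\nu=f_\nu/m$. The posterior mean is $\delta_G=-y_G'/y_G$, and $-\delta_G'$ is the posterior variance. If $\delta_G(c_G)=\theta_0$, the Bayes test rejects $H_0$ when $x<c_G$. Write $v_G=-\delta_G'(c_G)$. For $A>1$, define

$$\mathscr G_A=\Big\{G:\int\theta^p\,dG\le A,\ y_G(1)\ge1/A\Big\},$$

$$\mathscr G_A^*=\{G\in\mathscr G_A:\ 1/A\le c_G\le A,\ v_G\ge1/A\}.$$

Every prior with a finite $p$th moment lies in some $\mathscr G_A$. If it is nondegenerate and has a critical point, it lies in some $\mathscr G_A^*$.

Throughout, $L=\log n$, $\ell=\log L$, and $n$ is large. The letter $C$ and the symbol $\lesssim$ involve constants that are uniform over the class of priors. Since $y_G$ is decreasing and log-convex,

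$$A^{-1}e^{-\gamma_0x}\le y_G(x)\le A,\qquad\gamma_0=2\log A,\quad G\in\mathscr G_A.\tag{2.1}$$

On $\mathscr G_A$, the supremum and total variation of $f_G$ are bounded. Each derivative of $f_G$ is bounded on compact subsets of $(0,\infty)$.

A rule that rejects with probability $\phi_n(x)$ has

$$\widehat\Delta_n=\int|\delta_G-\theta_0|\,f_G\,|\phi_n-1_{(0,c_G)}|\,dx.\tag{2.2}$$

Near $c_G$, the weight $|\delta_G-\theta_0|f_G$ equals $f_G(c_G)v_G|x-c_G|\{1+O(|x-c_G|)\}$.

Let $K_\tau(t)=\sin(\tau t)/(\pi t)$. Then

$$\int (K_\tau')^2=-K_\tau''(0)=\frac{\tau^3}{3\pi},\qquad|K_\tau'(t)|\lesssim\min(\tau^2,\tau/|t|).\tag{2.3}$$

Finally, put

$$\rho_n(G)=\frac{(\log n)^3}{6\pi^4c_G^3v_G\,n}.$$

**THEOREM 2.1.** *Let $G_0$ satisfy the inequalities defining $\mathscr G_A^*$ strictly, and let $\mathscr U$ be a total variation neighborhood of $G_0$ in $\mathscr G_A^*$. Then*

$$\liminf_{n\to\infty}\ \inf_{\phi_n}\ \sup_{G\in\mathscr U}\ \Delta_n/\rho_n(G)\ge1,$$

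*where the infimum is over all EB rules, monotone or not.*

The argument is the standard one for analytic densities [Golubev and Levit (1996)]. We include it to identify the constant.

**PROOF.** Fix a small $\epsilon>0$, on which the constants in this proof may depend. Let $G_1=(1-\epsilon)G_0+\epsilon H$, where under $H$ the density of $\log\theta$ is proportional to $e^{-(p+1)|\log\theta|}$. Write $c=c_{G_1}$, $v=v_{G_1}$ and $f_*=f_{G_1}(c)$.

Put $\omega=(1-\epsilon)L/\pi$ and $k(t)=-e^{-t^2}K_\omega'(t)$. We solve $xf_\nu(x)=k(\log(x/c))$ for $\nu$. On the logarithmic scale, mixing is convolution with a kernel whose Fourier transform is $\Gamma(p-i\xi)/\Gamma(p)$. For $|\operatorname{Im}\xi|\le p+1$,

$$|\hat k(\xi)|\lesssim L^2e^{-(|\operatorname{Re}\xi|-\omega)_+^2/4},\qquad|\Gamma(p-i\xi)|^{-1}\lesssim(1+|\xi|)^Ce^{\pi|\xi|/2}.$$

Fourier inversion and a shift of contour give a solution with $|\nu|\lesssim L^Cn^{(1-\epsilon)/2}H$. Its total mass is $\int k=0$.

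Thus $G^t=G_1+t\nu$, for $|t|\le n^{-1/2}$, is a prior in $\mathscr U$ with $dG^t/dG_1=1+o(1)$ uniformly. Let $I_t$ be the Fisher information for $t$ and $c_t$ the critical point. We have $xf_{G_1}(x)\gtrsim e^{-C|\log x|}$. Hence (2.3) and implicit differentiation give, uniformly in $t$,

$$I_t\sim\frac{\omega^3}{3\pi cf_*},\qquad\frac{dc_t}{dt}\sim-\frac{\omega^3}{3\pi c^2f_*v}.$$

Given $\phi_n$ and a small $a>0$, set $\hat c=c-a+\int_{c-a}^{c+a}\phi_n$. On one side of $c_t$, the integral of $|\phi_n-1_{(0,c_t)}|$ over this interval is at least $|\hat c-c_t|$. So (2.2) gives

$$\widehat\Delta_n\ge\{1-Ca-o(1)\}f_*v(\hat c-c_t)^2/2.$$

Take a smooth density $\lambda$ on $|t|\le n^{-1/2}$, vanishing at the endpoints, with Fisher information $I(\lambda)=O(n)$. The van Trees inequality [Gill and Levit (1995)] gives

$$\int E(\hat c-c_t)^2\lambda\,dt\ge\frac{(\int c_t'\lambda\,dt)^2}{n\int I_t\lambda\,dt+I(\lambda)}\sim\frac{\omega^3}{3\pi c^3f_*v^2n}.$$

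Let $a$ and $\epsilon$ tend to zero. $\square$

## 3. EB rules based on maximum likelihood

Let $\widehat G$ maximize $\prod_if_G(X_i)$ over all priors on $(0,\infty)$, and put $\hat f=f_{\widehat G}$. The maximum likelihood test $\hat\psi$ rejects $H_0$ when $\delta_{\widehat G}(X)>\theta_0$. It does not use $A$. We compare $\hat f'$ with the kernel estimate

$$\tilde f_\tau'(x)=n^{-1}\sum_iK_\tau'(x-X_i).$$

**THEOREM 3.1.** *For $G\in\mathscr G_A$ and $x_0\in[1/A,A]$ there is a nonrandom $\tau=\tau_n(G,x_0)$ such that*

$$0\le\tau\le\frac{\log n+C\log\log n}{\pi x_0}$$

*and*

$$E\Big[\hat f'(x_0)-f_G'(x_0)-\{\tilde f_\tau'(x_0)-E\tilde f_\tau'(x_0)\}\Big]^2\le C\,\frac{(\log n)^{2.94}}n.$$

*The constant $C$ depends only on $p$ and $A$.*

**THEOREM 3.2.** *Uniformly over $G\in\mathscr G_A^*$, the regret of $\hat\psi$ satisfies*

$$\Delta_n=\frac{\tau_n(G,c_G)^3}{6\pi v_Gn}+O\Big(\frac{(\log n)^{2.97}}n\Big)\le(1+o(1))\rho_n(G).$$

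*Hence $\hat\psi$ attains the bound of Theorem 2.1 simultaneously for all $G_0$ and $\mathscr U$ considered there.*

**PROOF OF THEOREM 3.2.** Write $c=c_G$ and $u=\hat f-f_G$. Lemma 4.2 provides an event $\Omega$ of probability at least $1-n^{-10}$ on which each derivative of $u$ is $O(L^Cn^{-1/2})$ near $c$. It also gives $E1_\Omega u(c)^2\lesssim L^2\ell^C/n$.

On $\Omega$, the monotone function $\delta_{\widehat G}$ crosses $\theta_0$ at a point $\hat c$ with

$$\hat c-c=-\frac{u'(c)}{f_G(c)v_G}+O(|u(c)|+L^C/n).$$

By (2.2), $\widehat\Delta_n=f_G(c)v_G(\hat c-c)^2/2+O(L^Cn^{-3/2})$ on $\Omega$. Off $\Omega$, the regret is bounded.

By (2.3) and the bounded variation of $f_G$,

$$n\operatorname{var}\tilde f_\tau'(c)=f_G(c)\tau^3/(3\pi)+O(L^2\ell).$$

Theorem 3.1 and the Cauchy–Schwarz inequality finish the proof. $\square$

**REMARK 3.1.** For $p=1$, Theorem 3.2 excludes a lower bound of order $n^{-2(r-1)/(2r+1)}$ on $\mathscr G_A^*$. It also explains the role of kernel estimates in this problem: to the accuracy that matters, the likelihood produces one.

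**REMARK 3.2.** At priors where $\tau_n$ is much smaller than $\log n$, the theorems give only an upper bound of smaller order than the minimax risk. We do not obtain the exact constant for $\hat f(x_0)$ itself. The proof does not cover $p<1$ or the normal family.

## 4. Local bounds from the likelihood equations

Fix $G\in\mathscr G_A$. Write $f=f_G$, $u=\hat f-f$ and $y=u/m$. Let $P_n$ be the empirical distribution, $P$ the law of $X$, and $Q_n=P_n-P$. Define

$$R(h)=P_n(h/\hat f)-\int h,\qquad D(\theta)=-R(f(\cdot|\theta)).$$

The estimate $\widehat G$ has finite support, $0\le D\le1$, and $D=0$ on that support [Lindsay (1983)]. Therefore, for bounded $\beta\ge0$ and any prior $G'$,

$$R(f_{\beta(\widehat G-G')})=\int\beta D\,dG'\ge0.\tag{4.1}$$

Put

$$\eta(x)=\frac1{nx},\quad g=\hat f+f+\eta,\quad\varepsilon=\ell^{-2},\quad b(x)=\min(x,1/x)^\varepsilon,\quad\alpha=\frac{15}{16}.$$

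Then $\int b\,dx/x=2\ell^2$. Since $p\ge1$, the function $m^2/g$ is nondecreasing. Splitting the mixing integral at $\theta x=CL$ gives

$$x|f'|\lesssim L(f+\eta),\qquad x|\hat f'|+x|g'|\lesssim Lg.$$

For a positive weight $c$ with $x|c'|\lesssim c$, define

$$[h]_c^2=\int\frac{h^2c}{bg}\,dx,\qquad N=[u]_{b^2}^2=\int\frac{u^2b}g\,dx.$$

**LEMMA 4.1.** *For fixed $M$ and $j\ge0$, and $h=f_\nu$,*

$$|x^jh^{(j)}(x)|\lesssim(L\ell)^{j+1}\int e^{-ML|t|}|h(xe^t)|\,dt+\frac{n^{-M}}x\int\min\Big(\theta x,\frac1{\theta x}\Big)^\alpha d|\nu|(\theta).$$

**PROOF.** The function $e^th(e^t)$ is a mixture of translates of a kernel $k_p$ with Fourier transform $\Gamma(p-i\xi)/\Gamma(p)$. For a large constant $M'$, define $\Psi$ by

$$\hat\Psi(\xi)=1-\exp\{-M'L\operatorname{sech}(\xi/(M'L))\}.$$

On $|\operatorname{Im}\xi|\le\pi M'L/4$ the hyperbolic secant has nonnegative real part. There, $|\hat\Psi|\lesssim\min(1,Le^{-|\operatorname{Re}\xi|/(M'L)})$. Shifting the contour gives

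$$|\Psi^{(j)}(t)|\lesssim(L\ell)^{j+1}e^{-\pi M'L|t|/4}.$$

On $|\operatorname{Im}\xi|\le\alpha$, we have $|1-\hat\Psi|\le e^{-M'L/2}$ when $|\operatorname{Re}\xi|\le M'L$. Beyond that range the gamma function decays exponentially. Thus

$$|(k_p-\Psi*k_p)^{(j)}(t)|\lesssim n^{-M}e^{-\alpha|t|}.$$

Integrate against $\nu$. $\square$

For large $M$, the inequalities of Young and Cauchy–Schwarz now give

$$[xh']_c\lesssim L\ell^2[h]_c,\qquad(x^jh^{(j)})^2\lesssim L^{2j+1}\ell^C\,\frac{bg}{cx}\,[h]_c^2.\tag{4.2}$$

Here we have omitted the last term of Lemma 4.1. In our applications its integral factor is bounded by a constant multiple of $1$, $b(x)$ or $n\min(x,1/x)^\alpha$. The square of that bound, times the weight $c/b$ used with it, has $dx/x$-integral $O(n^3)$. Since $1/g\le nx$, the omitted term adds $O(n^{-20})$ to a norm and $O(n^{-20}/x)$ to a pointwise bound. We do not display these terms.

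To control the sampling error, define a Hilbert norm and its dual by

$$\|\psi\|_*^2=\int\{\psi^2+(x\psi'/L)^2\}\frac{f+\eta}b\,dx,\qquad Z=\sup_{\|\psi\|_*\le1}|Q_n\psi|.$$

Put $s=Z+n^{-1/2}$. The weight varies by a bounded factor on $[x,x+x/L]$, so

$$\psi(x)^2\lesssim\frac{Lb(x)}{x(f+\eta)(x)}\|\psi\|_*^2.$$

Evaluation at $X$ therefore has squared dual norm $O(Ln)$, with mean $O(L\ell^2)$. It follows that

$$Es^2\lesssim L\ell^2/n.\tag{4.3}$$

Bernstein's inequality in Hilbert space [Pinelis (1994)] gives

$$\Pr(Z>t)\le2\exp\{-nt^2/[C(L\ell^2+t\sqrt{Ln})]\}.$$

Hence the event

$$\Omega=\{Z\le L^3/\sqrt n,\ P_n[1,2]\ge P[1,2]/2\}$$

has probability at least $1-n^{-10}$.

Next, $D(1/X_i)\ge0$ implies $\hat f(X_i)\gtrsim\eta(X_i)$. Thus $E_{\widehat G}(e^{\theta X_i/2}|X_i)\lesssim n$, and Jensen's inequality gives

$$E_{\widehat G}(\theta|X_i)\lesssim L/X_i.\tag{4.4}$$

On $\Omega$, the inequality $D(1)\ge0$ implies $y_{\widehat G}(1)\gtrsim1$. So $\hat f\gtrsim f$ on $(0,1]$.

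Put $f^*=\max(\hat f,a_0g)$, with $a_0$ a small constant. Call $X_i$ *exceptional* if $f^*(X_i)\ne\hat f(X_i)$. The preceding bounds show that, on $\Omega$, an exceptional observation exceeds $1$ and satisfies $u\le-g/2$. If $h=f_\nu$ with $\nu\le\beta\widehat G$, then at each observation

$$h/\hat f\le h/f^*+E_{\widehat G}(\beta(\theta)|X_i)\,1\{X_i\text{ exceptional},\ h(X_i)>0\}.\tag{4.5}$$

We also have, everywhere,

$$|f-f^*|\lesssim|u|+\eta,\qquad\frac{u(f-f^*)}{f^*}\le-\frac{u^2}{Cg}+C\eta.\tag{4.6}$$

To check this, consider three cases: $f^*=\hat f$; $f^*\ne\hat f$ with $f\ge2a_0g$; and the remaining case, in which $g\lesssim\eta$.

**LEMMA 4.2.** *On $\Omega$, $N\lesssim\ell^4s^2$, and consequently*

$$(x^ju^{(j)})^2\lesssim L^{2j+1}\ell^Cs^2g/(bx).\tag{4.7}$$

**PROOF.** Write $|\varphi|_b^2=\int\varphi^2m^2b/g$, so that $|y|_b^2=N$. Put $y_t(x)=y((1+t)x)$. Monotonicity of $m^2/g$ and (4.2) give

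$$|y_t|_b\le(1+t)^{-1/4}\sqrt N,\qquad|y_t-y|_b\lesssim\min(1,tL\ell^2)\sqrt N.\tag{4.8}$$

Let

$$\beta_0(\theta)=\int_0^\infty e^{-\theta t}b'(t)\,dt=\theta\int_0^\infty e^{-\theta t}b(t)\,dt.$$

Then $0<\beta_0\lesssim b$. The function $h=f_{\beta_0(\widehat G-G)}$ equals $bu+h_1$, where

$$h_1(x)=m(x)\int_0^\infty\{y_t(x)-y(x)1_{t<1}\}\,xb'(tx)\,dt.$$

Since $|xb'(tx)|\le\varepsilon b(x)t^{-1}\max(t,1/t)^\varepsilon$, Minkowski's inequality and (4.8) yield

$$[h_1]_1\lesssim\varepsilon\ell\sqrt N=\sqrt N/\ell.$$

At an exceptional observation with $h>0$, we have $h_1\ge bg/2$. By (4.4), the last term in (4.5) is then at most $C\psi$, where $\psi=b\min\{1,h_1^2/(bg)^2\}$. So (4.1) gives

$$0\le Q_n(h/f^*+C\psi)+\int h(f-f^*)/f^*+C\,P\psi.$$

By (4.2), the first term is $O(Z\ell^2\sqrt N)$. By (4.6), the second is at most $-N/C+C\ell^2/n$. The third is $O([h_1]_1^2)=O(N/\ell^2)$. This proves the bound on $N$, and (4.2) gives (4.7). $\square$

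We now introduce a second multiplier, concentrated near $\theta=L$:

$$\beta(\theta)=(\theta/L)^\alpha(1+\theta/L)^{-2\alpha}=\int_0^\infty e^{-\theta t}\kappa(t)\,dt.$$

Laplace inversion along the rays $\arg\theta=\pm3\pi/4$ gives

$$|\kappa(t)|\lesssim t^{-1}\min(Lt,1/(Lt))^\alpha,\qquad\int\kappa=0.$$

Define $T\varphi(x)=\int_0^\infty\varphi(x+t)\kappa(t)\,dt$. Then $h_\beta:=f_{\beta(\widehat G-G)}=mTy$.

We apply (4.8) in two ways. First write $Ty=\int(y_t-y)\,x\kappa(tx)\,dt$ and use $x|\kappa(tx)|\lesssim(Lx)^{-\alpha}t^{-1-\alpha}$. Then write $Ty=\int y_t\,x\kappa(tx)\,dt$ and use $x|\kappa(tx)|\lesssim(Lx)^{1/8}t^{-7/8}$. This gives

$$\int x^{2\alpha}h_\beta^2\,b/g\lesssim\ell^4N,\qquad\int x^{-1/4}h_\beta^2\,b/g\lesssim LN.\tag{4.9}$$

**LEMMA 4.3.** *Let $0\le\chi\le1$ and $x|\chi'|\lesssim1$, and let $c\gtrsim1$ on the support of $\chi$. On $\Omega$, the mixtures $h=f_\nu$ covered by (4.2) satisfy*

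$$\Big|P_n(\chi h/f^*)-\int\chi h\Big|\lesssim\ell^2s[h]_c.\tag{4.10}$$

*If also $\nu\le\beta\widehat G$, then*

$$R(\chi h)\lesssim\ell^2s[h]_c+\ell^4s^2\sup_{\operatorname{supp}\chi}\{\min(x,1/x)^\alpha/b\}.\tag{4.11}$$

*Moreover, with $\sigma(\theta)=n^{-1}+ED(\theta)$,*

$$E\int\beta\sigma\,d(\widehat G+G)\lesssim L^C/n.\tag{4.12}$$

**PROOF.** The expression in (4.10) is $Q_n(\chi h/f^*)+\int\chi h(f-f^*)/f^*$. Apply (4.2), (4.6) and Lemma 4.2.

By (4.4), the last term in (4.5) is at most $C\min(x,1/x)^\alpha u^2/g^2$. Multiply it by $\chi$ and write $P_n=P+Q_n$. Its empirical mean is then at most the supremum in (4.11) times $C(N+Z\ell^2\sqrt N)$. This proves (4.11).

For (4.12), let a superscript $\circ$ refer to an independent copy of the sample. On $\Omega\cap\Omega^\circ$, (4.7) gives $g^\circ\lesssim L^Cg/b$. So (4.9) gives

$$[h_\beta]_1+[h_\beta^\circ]_1\lesssim L^Cn^{-1/2}.$$

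Apply (4.1) and (4.11), with $\chi=1$, to $h_\beta$ and to $h_\beta-h_\beta^\circ$. This yields $\int\beta D\,d(G+\widehat G^\circ)\lesssim L^C/n$. Off this event the integral is bounded. Take expectations and use independence. $\square$

It remains to linearize $R$. Set

$$x_-=n^{-1/(20p)},\qquad x_+=L/(40\gamma_0),\qquad\gamma=\max(1,800\gamma_0).$$

Let $\chi_-$ rise linearly from $0$ to $1$ on $[x_-,2x_-]$. Let $\chi_+$ fall linearly from $1$ to $0$ on $[x_+,2x_+]$. Both are constant outside these intervals.

Define $w=\chi_-m/y_G$ on $(0,2x_+]$, and extend it as a constant. This weight is nonrandom, bounded and nondecreasing, and $w\lesssim e^{\gamma x}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(w)$. Put

$$Y(\varphi)=Q_n(\chi_-\chi_+\varphi/y_G),\qquad r(\varphi)=Y(\varphi)-\langle y,\varphi\rangle.$$

For nonrandom $\varphi$,

$$E|Y(\varphi)|^2\le\|\varphi\|^2/n.\tag{4.13}$$

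**LEMMA 4.4.** *On $\Omega$ we have $w\lesssim m^2/g$. There is a $\delta>0$ such that, for $h=m\varphi$ covered by (4.2),*

$$|R(\chi_+h)-r(\varphi)|\lesssim n^{-1/2-\delta}\Big(\int\frac{h^2(1+x^{-1/8})}g\Big)^{1/2}+\int_{x_+}^\infty|y\varphi|\,w.$$

**PROOF.** On $[x_-,2x_+]$ we have $xf\gtrsim n^{-1/20}$ and $1/b=n^{o(1)}$. So (4.7) gives $|u|+x|u'|\lesssim n^{-2/5}f$ there. Together with monotonicity of $m^2/g$, this proves the first claim.

No exceptional observation lies in $(0,1]$. Hence (4.10), with $c=x_-^{1/20}b(1+x^{-1/8})$, bounds $|R((1-\chi_-)h)|$ as required.

For $\chi=\chi_-\chi_+$, we have the identity

$$R(\chi h)-Y(\varphi)+\int\frac{\chi hu}f=-Q_n\Big(\frac{\chi hu}{f\hat f}\Big)+\int\frac{\chi hu^2}{f\hat f}.$$

By (4.2) and the bound on $u/f$, the right side obeys the required estimate with $\delta=1/4$. Finally, $\int\chi hu/f$ differs from $\langle y,\varphi\rangle$ by at most the last integral in the statement. $\square$

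## 5. The equivalent kernel

We construct two nested spaces of exponentials. On the smaller one the linearized likelihood equations nearly hold. Outside the larger one the estimator has almost no component. A trace bound controls what lies between them.

The construction borrows weighted Fekete points [Saff and Totik (1997)] and geometrically spaced interpolation nodes [Newman (1964)]. The trace bound uses the Cauchy–Schwarz inequality for sectorial forms [Kato (1966)].

For a finite multiset $S\subset(0,\infty)$, put

$$B_S(\zeta)=\prod_{\theta\in S}\frac{\zeta-\theta}{\zeta+\theta},\qquad d_S(\xi)=\sum_{\theta\in S}\frac{2\theta}{\theta^2+\xi^2}.$$

Then $B_S(i\xi)=\pm\exp\{-i\int_0^\xi d_S\}$. Let $V_S$ be spanned by the functions $x^je^{-\theta x}$, where $\theta\in S$ and $j$ is less than its multiplicity.

We use two standard facts about the Hardy space $H^2$ of the right half-plane.

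- The Laplace transform maps the orthogonal complement of $V_S$ in $L^2(0,\infty)$ onto $B_SH^2$.
- A bounded analytic function on a half-plane can be divided by the Blaschke factors of its zeros without increasing its supremum.

Let $J=\exp(\ell^2)$, which exceeds every fixed power of $L$.

**LEMMA 5.1.** *There is a nonrandom finite set $S\subset[2\gamma,L^3]$ with the following properties:*

1. $|B_S(\theta)|\le J\sqrt n\,\sigma(\theta)$ *for $\theta\in[2\gamma,L^3]$;*
2. $J\sqrt n\,\sigma(\theta)\le|B_{S\setminus\theta}(\theta)|$ *for $\theta\in S$;*
3. *each interval $[a,2a]$ contains $O(L)$ points of $S$, so $|S|\lesssim L\ell$;*
4. $d_S(\xi)\le(L+C\ell)/(\pi\xi)$ *for $\xi>0$.*

**PROOF.** Among finite subsets of the interval, including the empty set, maximize

$$\prod_{\theta\in S}\{J\sqrt n\,\sigma(\theta)\}^{-1}\prod_{\substack{\theta,\theta'\in S\\\theta<\theta'}}\frac{\theta'-\theta}{\theta'+\theta}.$$

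A maximum exists, because $\sigma$ is continuous and positive and the pair factors are bounded away from $1$. Inserting a point gives property 1, and deleting a point gives property 2.

In particular, $|B_{S\setminus\theta}(\theta)|\ge n^{-1/2}$. Two points of $[a,2a]$ have pair factor at most $1/3$, which proves property 3.

By partial fractions,

$$\frac1{B_S(\zeta)}=1+\sum_{\theta\in S}\frac{2\theta}{B_{S\setminus\theta}(\theta)(\zeta-\theta)}.$$

Thus $-\log|B_S|\le L/2+C\ell$ on the ray $\arg\zeta=1/L$. This function vanishes on the imaginary axis and is bounded and harmonic between the two rays. It is therefore at most

$$(L/2+C\ell)\,\frac{\pi/2-\arg\zeta}{\pi/2-1/L}.$$

Its normal derivative at $i\xi$ is $d_S(\xi)$, which gives property 4. $\square$

Define $\tau$ by $d_S(\tau)=x_0$, and put $\tau=0$ if $d_S(0)\le x_0$. Property 4 is the bound on $\tau$ in Theorem 3.1.

Form $S_+$ by adding to $S$ all powers $2^k\in[n^{-10},2n]$. The added multiplicity is $\lceil\ell^3\rceil$ when $4\gamma<2^k<L^3$, and $\lceil L\ell^2\rceil$ otherwise. Direct summation shows that

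$$\sum_{S_+\setminus S}\beta(\theta)\lesssim L^{1/16}\ell^2,\qquad d_{S_+\setminus S}(\xi)\lesssim L^{-3/4}\ell^3\quad(\xi\ge L^{7/8}).\tag{5.1}$$

Write $V=V_S$ and $V_+=V_{S_+}$. Let $\Pi$ and $\Pi_+$ be their orthogonal projections in $L^2(w)$. Let $z_+\in V_+$ represent $Y$ on $V_+$. By (4.13), $E\|z_+\|^2\lesssim L^3/n$.

Let $\Omega_1$ be the subset of $\Omega$ on which

$$\sum_{\theta\in S}\frac{D(\theta)}{|B_{S\setminus\theta}(\theta)|}\le\frac1{\sqrt{Jn}},\qquad\int\beta\sigma\,d(\widehat G+G)\le\frac Jn,\qquad\|z_+\|\le\frac J{\sqrt n}.$$

Markov's inequality, Lemma 5.1 and (4.12) give $\Pr(\Omega_1^c)\lesssim J^{-1/3}$. On $\Omega_1$,

$$\int_{[2\gamma,L^3]}\beta|B_S|\,d(\widehat G+G)\le J^2n^{-1/2}.\tag{5.2}$$

**LEMMA 5.2.** *Every $\varphi\in V$ satisfies $\|\varphi\|_\infty+\|\varphi\|_2\lesssim L^C\|\varphi\|$. On $\Omega_1$, simultaneously for all $\varphi\in V$,*

$$|r(\varphi)|\lesssim J^{-1/3}n^{-1/2}\|\varphi\|.$$

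**PROOF.** On $V$ with the unweighted norm, the nonnegative form $\varphi(0)^2=-2\int\varphi\varphi'$ has trace $2\sum_S\theta\lesssim L^4$. Since $V$ is invariant under left shifts, $\|\varphi\|_\infty^2\lesssim L^4\|\varphi\|_2^2$. At least half of $\|\varphi\|_2^2$ therefore comes from $x\ge L^{-5}$, where $w\gtrsim L^{-C}$. This proves the first assertion.

Normalize $\|\varphi\|=1$ and write $\varphi=\sum_Sa_\theta e^{-\theta x}$. Pair $\varphi$ with the function whose Laplace transform is $B_{S\setminus\theta}(\zeta)/(\zeta+\theta)$. This gives

$$|a_\theta|\le\sqrt{2\theta}\,\|\varphi\|_2/|B_{S\setminus\theta}(\theta)|.$$

Hence, on $\Omega_1$,

$$|R(m\varphi)|=\Big|\sum_Sa_\theta\theta^{-p}D(\theta)\Big|\lesssim L^C(Jn)^{-1/2}.$$

Also $|\varphi(x)|\lesssim L^C\sqrt n\,e^{-2\gamma x}$, and $\gamma x_+\ge20L$. Since $\hat f\gtrsim\eta$ at the observations, $R((1-\chi_+)m\varphi)$ is $O(n^{-10})$. So is $\int_{x_+}^\infty|y\varphi|w$.

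The remaining integral in Lemma 4.4 is $O(L^C)$. To see this, use $\|\varphi\|_\infty$ on $(0,1]$, the norm $\|\varphi\|$ on $[1,2x_+]$, and the exponential bound thereafter. Lemma 4.4 completes the proof. $\square$

**LEMMA 5.3.** *For nonrandom $k\in L^2$ supported in $[1/(2A),2A]$,*

$$E1_{\Omega_1}\Big|\int yk\Big|^2\lesssim\frac{L^{1/16}\ell^C}n\int\frac{|\hat k(\xi)|^2}{|\beta(i\xi)|}\,d\xi.$$

**PROOF.** *Step 1: a positive form.* Put $q(\varphi)=\langle\varphi,T\varphi\rangle$ and $\varphi_a=\varphi1_{(a,\infty)}$. The values of $T\varphi$ on $(a,\infty)$ depend only on $\varphi_a$. Writing $w(x)=\int_{a<x}dw(a)$ and using Plancherel's theorem, we obtain

$$q(\varphi)=\frac1{2\pi}\iint\operatorname{Re}\beta(i\xi)\,|\hat\varphi_a(\xi)|^2\,d\xi\,dw(a).\tag{5.3}$$

Since $|\arg\beta(i\xi)|\le\alpha\pi/2$, we have $|\beta|\lesssim\operatorname{Re}\beta$ on the imaginary axis. The bilinear version of (5.3) therefore gives

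$$|\langle\psi,T\varphi\rangle|^2\lesssim q(\psi)q(\varphi).\tag{5.4}$$

*Step 2: the likelihood inequality.* Work on $\Omega_1$, and put $y^\perp=(1-\Pi)y$. By (4.1), $R(h_\beta)\ge0$.

Apply (4.11) with $\chi=1-\chi_+$ and $c=(x/x_+)^{2\alpha}b^2$. By (4.9),

$$R((1-\chi_+)h_\beta)\lesssim L^{-\alpha}\ell^Cs^2.$$

The same bound holds for $\int_{x_+}^\infty|y\,Ty|\,w$. Thus Lemma 4.4 gives $r(Ty)\ge-CL^{-\alpha}\ell^Cs^2-C/n$.

By (4.9), $\|Ty\|\lesssim L^Cn^{-1/2}$. So Lemma 5.2 gives $|r(\Pi Ty)|\lesssim1/n$. Since $TV\subset V$, we have $\langle y,(1-\Pi)Ty\rangle=q(y^\perp)$. Therefore

$$q(y^\perp)\le Y((\Pi_+-\Pi)Ty)+Y((1-\Pi_+)Ty)+CL^{-\alpha}\ell^Cs^2+C/n.\tag{5.5}$$

*Step 3: the component outside $V_+$.* Let $e_\zeta(x)=e^{-\zeta x}$ and

$$F(\zeta)=Y(e_\zeta)-\langle z_+,e_\zeta\rangle.$$

This function is analytic for $\operatorname{Re}\zeta>0$ and vanishes on $S_+$, with multiplicities. The second term on the right of (5.5) equals $\int F\beta\theta^p\,d(\widehat G-G)$.

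For $\operatorname{Re}\zeta\ge\gamma$, the bounds on $Z$ and $z_+$ give $|F(\zeta)|\lesssim Jn^{-1/2}|1+\zeta|$. Divide $F(\zeta)/(1+\zeta)$ by the Blaschke factors $(\zeta-\theta')/(\zeta+\theta'-2\gamma)$ of this half-plane. At $\theta\in[2\gamma,L^3]$, these factors have the following bounds.

- The factors from $S$ have product at most $|B_S(\theta)|e^{CL\ell/\theta}$.
- The added node in $[2\gamma,4\gamma)$ contributes at most $e^{-L\ell^2/(C\theta)}$.
- The added node in $[\theta,2\theta)$ contributes at most $2^{-\ell^3}$.

Taking the geometric mean of the last two bounds, we get

$$|F(\theta)|\lesssim Jn^{-1/2}L^3\,2^{-\ell^3/2}|B_S(\theta)|.$$

By (5.2), this interval contributes $O(1/n)$.

On the whole right half-plane,

$$|F(\zeta)|\lesssim n\{1+(\operatorname{Re}\zeta)^{-1/2}\}e^{-x_-\operatorname{Re}\zeta}.$$

This bound handles $\theta<n^{-10}$ and $\theta>n$. For each remaining $\theta$, there is a zero of multiplicity at least $L\ell^2$ in $[\theta,2\theta)$. Division on $\operatorname{Re}\zeta>\theta/4$ gives $|F(\theta)|\lesssim n^Ce^{-L\ell^2/C}$. Hence $|Y((1-\Pi_+)Ty)|\lesssim1/n$.

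*Step 4: the trace.* Put $z=(\Pi_+-\Pi)z_+$. The first term on the right of (5.5) is $\langle z,Ty^\perp\rangle$. By (5.4),

$$q(y^\perp)\lesssim q(z)+L^{-\alpha}\ell^Cs^2+1/n.$$

By (4.13), the covariance of $z$ is at most $n^{-1}$ times the identity on $V_+\ominus V$. Since $q\ge0$, $nEq(z)$ is at most the trace of the compression of $T$ to that space. Both $V$ and $V_+$ are $T$-invariant, so this trace is $\sum_{S_+\setminus S}\beta(\theta)$. Now (4.3) and (5.1) give

$$E1_{\Omega_1}q(y^\perp)\lesssim L^{1/16}\ell^C/n.\tag{5.6}$$

Finally,

$$\int yk=\int y^\perp k+Y(\Pi(k/w))-r(\Pi(k/w)).$$

For $a<1/(2A)$, the first integral is unchanged when $y^\perp$ is replaced by $y^\perp_a$. Also $w(1/(2A))\gtrsim1$. So (5.3) bounds its square by $Cq(y^\perp)\int|\hat k|^2/|\beta|$. Use (5.6) for this term, and (4.13) and Lemma 5.2 for the other two. $\square$

**PROOF OF THEOREM 3.1.** Put $\Lambda=L^{7/8}$. Call a quantity *negligible* if it is $O(L^{-M})$ for every fixed $M$.

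*Step 1: separation from the cutoff.* By Lemma 5.1(3), nodes larger than a sufficiently large multiple of $L$ contribute at most $x_0/4$ to $d_S$. Suppose $\Lambda\le\xi\lesssim L$ and $d_S(\xi)\ge x_0/2$. Then the other nodes give

$$-d_S'(\xi)=\sum_S\frac{2\theta}{\theta^2+\xi^2}\,\frac{2\xi}{\theta^2+\xi^2}\gtrsim\frac\Lambda{L^2}.$$

Consequently, for some $a\asymp L^{-1/4}$,

$$d_S\ge x_0+3a\ \text{ on }[2\Lambda,\tau-2\Lambda],\qquad d_S\le x_0-3a\ \text{ on }[\tau+2\Lambda,\infty).\tag{5.7}$$

For $\xi\ge\Lambda$, replacing $S$ by $S_+$ or by $S-\gamma$ changes $d_S(\xi)$ by $o(a)$. This follows from (5.1) and $|S|\lesssim L\ell$. For each of these three sets, the $j$th derivative of the corresponding function $d$ is $O(L^{1/8}\Lambda^{-j})$.

*Step 2: frequency bands.* Choose an even $\vartheta\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. Choose a smooth $\chi_0$, supported in $[1/(2A),2A]$ and equal to $1$ near $[1/A,A]$. Let $W_j$ have Fourier transform $i\xi\,\vartheta(\xi/\Lambda-j)$, and put

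$$k_j(x)=\chi_0(x)W_j(x_0-x).$$

By (4.7), the third derivative of $\chi_0u$ is $O(L^Cn^{-1/2})$ on $\Omega$. For a sufficiently large constant $C_1$, Fourier inversion gives

$$u'(x_0)=\sum_{|j|\le L^{C_1}}\int uk_j+O(n^{-1/2}).\tag{5.8}$$

Let $\varphi$ be $k_j$ times a function with bounded derivatives on the support of $\chi_0$. Up to a negligible $L^2$ error, $\hat\varphi(\xi)=e^{-i\xi x_0}U(\xi)$. Here $U$ is supported where $\big||\xi|-|j|\Lambda\big|\le2\Lambda$, and $|U^{(\mu)}|\lesssim L^C\Lambda^{-\mu}$ for each $\mu$.

Suppose $|j|\ge4$, and let $S'$ be one of the three sets in Step 1. The inverse Fourier transform of $\overline{B_{S'}(i\xi)}\,\hat\varphi(\xi)$ is an oscillatory integral with phase derivative

$$x+d_{S'}(\xi)-x_0.\tag{5.9}$$

If (5.9) is at least $a$ in absolute value throughout the support of $U$, each integration by parts gains a factor

$$O\{\Lambda^{-1}a^{-1}(1+L^{1/8}/a)\}=O(L^{-1/4}).$$

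It also gains decay in $x$. The integral is therefore negligible in $L^2$ on any half-line where this separation holds.

*Step 3: bands below the cutoff.* Let $4\le|j|<\tau/\Lambda-4$, and put $\varphi=y_Gk_j$. Then $\int uk_j=\langle y,\varphi\rangle$ and $Y(\varphi)=Q_nk_j$.

Apply Step 2 to $e^{\gamma x}\varphi$, with $S'=S-\gamma$. By (5.7), the derivative (5.9) is at least $a+x$ for $x>0$. Thus the projection of $e^{\gamma x}\varphi$ on the orthogonal complement of $V_{S-\gamma}$ is negligible. So there is a nonrandom $\varphi_1\in V$ for which $\|e^{\gamma x}(\varphi-\varphi_1)\|_2$ is negligible. Now

$$\int uk_j-Q_nk_j=-r(\varphi_1)-Y(\varphi-\varphi_1)+\langle y,\varphi-\varphi_1\rangle.$$

On $\Omega_1$, each term on the right is $n^{-1/2}$ times a quantity negligible in mean square. For the first two terms, use Lemma 5.2 and (4.13).

For the third, split the integral at $x=L^{-M}$. Above this point, $we^{-2\gamma x}\lesssim b$, so Lemma 4.2 applies. Below it, $\varphi=0$, and the integral is $O(\sqrt N\,\|\varphi_1\|_\infty L^{-M/4})$.

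*Step 4: bands above the cutoff.* Let $|j|>\tau/\Lambda+4$. Apply Step 2 to $mk_j$, with $S'=S_+$. Now (5.9) is at most $-a$ for $x<a$.

Hence $mk_j$ is within a negligible $L^2$ distance of a function $k$ supported in $[a,\infty)$ whose Laplace transform belongs to $e^{-a\zeta}B_{S_+}H^2$. At $\theta>0$, this transform is bounded by

$$CL^Ce^{-a\theta}\theta^{-1/2}|B_{S_+}(\theta)|.$$

The integral $\int yk$ is the integral of that transform against $\theta^p\,d(\widehat G-G)$.

On $[2\gamma,L^3]$, we have $|B_{S_+}|\le2^{-\ell^3}|B_S|$ and $\beta\gtrsim L^{-2}$. By (5.2), this part is $n^{-1/2}$ times a negligible quantity. The rest is $O(n^{-4})$. For $\theta<n^{-10}$ this follows from the factor $\theta^{p-1/2}$, for $\theta>L^3$ from $e^{-a\theta}$, and otherwise from the multiple nodes.

Finally, $\int_a^\infty y^2\lesssim L^CN$. Therefore $\sqrt n\int uk_j$ is negligible on $\Omega_1$.

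*Step 5: the remaining bands.* Only boundedly many indices remain, namely those with $|j|<4$ or $\big||j|-\tau/\Lambda\big|\le4$. For each of them,

$$\int|\widehat{mk_j}|^2/|\beta(i\xi)|\,d\xi\lesssim L^2\Lambda.$$

By Lemma 5.3, their total mean square contribution on $\Omega_1$ is

$$O(L^{2+7/8+1/16}\ell^C/n)=O(L^{2.94}/n).$$

By Plancherel's theorem and (2.3), the sum of the functions $k_j$ from Step 3 differs from $K_\tau'(x_0-\cdot)$ by $O(L^2\Lambda)$ in squared $L^2$ norm. Since $f$ is bounded, this replacement changes the centered empirical mean by $O(L^2\Lambda/n)$ in mean square. Together with (5.8), this proves the theorem on $\Omega_1$.

On $\Omega\setminus\Omega_1$, use $u'(x_0)^2\lesssim L^C/n$ and $\Pr(\Omega_1^c)\lesssim J^{-1/3}$. Off $\Omega$, use the deterministic bound $|u'(x_0)|\lesssim1$. The centered kernel estimate has fourth moment $O(L^C/n^2)$, so its mean square on $\Omega_1^c$ is also $O(1/n)$. $\square$

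## References

BALABDAOUI, F. and WELLNER, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35** 2536–2564.

CHEN, J., LEI, L., SUDIJONO, T., SUN, L. and XIE, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. and LEVIT, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

GUPTA, S. S. and LI, J. (2005). On empirical Bayes procedures for selecting good populations in a positive exponential family. *J. Statist. Plann. Inference* **129** 3–18.

IGNATIADIS, N. and SEN, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* **53** 1–36.

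JEWELL, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10** 479–484.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

JOHNS, M. V., JR. and VAN RYZIN, J. (1972). Convergence rates for empirical Bayes two-action problems. II. Continuous case. *Ann. Math. Statist.* **43** 934–947.

KARUNAMUNI, R. J. (1996). Optimal rates of convergence of empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **24** 212–231.

KATO, T. (1966). *Perturbation Theory for Linear Operators.* Springer, Berlin.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

LIANG, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28** 648–655.

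LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

*Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models* (2026). Preprint, arXiv:2612.29396.

NEWMAN, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

PENSKY, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111** 181–196.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

VAN HOUWELINGEN, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4** 981–989.

ZHANG, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.

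ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
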